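\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=1pt,topsep=2pt}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{openprob}{Open Problem}

\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\EM}{\mathcal E_M}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\CVF}{\Gamma_0(\HH)}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\inte}{\operatorname{int}}
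\newcommand{\reli}{\operatorname{ri}}
\newcommand{\Id}{\operatorname{Id}}
\let\leq\leqslant
\let\geq\geqslant

\begin{document}

\title{\sffamily On Almost Strictly Convex Functions\\ with Entire Conjugates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A proper, lsc, and convex function $f$ on a real Hilbert space is almost strictly convex whenever its Fenchel conjugate $f^*$ is everywhere differentiable. We determine when ``almost'' can be deleted if $f^*$ is entire and $|f^*(z)|=O(M(\|z\|))$ on the complexified space, where $M$ is a nonpolynomial entire function with nonnegative Taylor coefficients. In finite dimension $n\geq2$, such a bound forces strict convexity if and only if $\int^\infty r^{-2}\log M(r)\,dr<\infty$ or $\liminf_{r\to\infty}r^{-1/2}\log M(r)=0$. In infinite dimension no such bound does: $f$ can even be linear on its domain, with that domain dense. In contrast, a polynomial conjugate forces strict convexity in every Hilbert space.
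\end{abstract}

{\small
\noindent\textbf{Mathematics Subject Classification:} Primary 52A41; Secondary 26B25, 30D15, 90C25.

\noindent\textbf{Keywords:} Almost strictly convex function, entire function, Fenchel conjugate, logarithmic integral, tilt stability, weighted polynomial approximation.
}

\section{Introduction}

In what follows, $\HH$ stands for a real Hilbert space and $\CVF$ for the class of proper, lsc, and convex functions on it. A function $f\in\CVF$ is almost (or essentially) strictly convex if it is affine on no line segment contained in $\dom\partial f$. Bauschke, Luo, and Wang \cite{BLW} show that this happens exactly when $\partial f^*$ is at most single-valued; see also \cite{BBC,Rock70}. Since $\partial f^*(v)$ is the set of minimizers of the tilted function $f-\scal{\cdot}{v}$, they go on to ask which stronger kinds of convexity correspond to more regularity of $f^*$ \cite[Section~8]{BLW}. The first improvement one would hope for is strict convexity itself. Our purpose is to measure how much regularity that takes.

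For $f\in\CVF$, each of the following properties implies the next:
\begin{enumerate}[label=(\alph*)]
\item $f^*$ is a polynomial.
\item $f^*$ is entire.
\item $f^*$ is real-valued and has a locally Lipschitz gradient.
\item $f$ is almost strictly convex.
\end{enumerate}
It turns out that strict convexity is lost between (a) and (b), at a place that depends on the dimension. To locate it, let $\EM(\HH)$ be the space of entire functions bounded by a multiple of $M(\|z\|)$, where $M$ is a \emph{growth function}: a nonpolynomial entire function with nonnegative Taylor coefficients and $M(0)\geq1$. Consider the conditions
\begin{gather}
\int_1^\infty\frac{\log M(r)}{r^2}\,dr<+\infty,\tag{A}\label{e:A}\\
\liminf_{r\to+\infty}\frac{\log M(r)}{\sqrt r}=0.\tag{B}\label{e:B}
\end{gather}

\begin{theorem}\label{t:main}
Let $M$ be a growth function. Then the following hold:
\begin{enumerate}
\item\label{i:poly} If $f\in\CVF$ and $f^*$ is a polynomial, then $f$ is strictly convex.
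\item\label{i:finite} Suppose that $2\leq\dim\HH<\infty$. Then every $f\in\CVF$ with $f^*\in\EM(\HH)$ is strictly convex if and only if \eqref{e:A} or \eqref{e:B} holds.
\item\label{i:infinite} Suppose that $\dim\HH=\infty$. Then there is an almost strictly convex and almost differentiable $f\in\CVF$ such that $f^*\in\EM(\HH)$, $\dom f$ is dense, and $f$ agrees on $\dom f$ with a (discontinuous) linear functional.
\end{enumerate}
\end{theorem}

Thus on $\RR^n$, $n\geq2$, a conjugate of order less than one suffices, but a conjugate of exponential type zero does not. In infinite dimension, arbitrarily slow transcendental growth of $f^*$ does not yield strict convexity on a single segment. On $\RR$ there is nothing to prove, because the two notions of strict convexity agree \cite[Theorem~3.1]{BLW}.

Let us compare this with earlier work. The classical almost strictly convex function that is not strictly convex is Rockafellar's \cite[page~253]{Rock70}; its conjugate is not real-valued. Fr\'echet differentiability of $f^*$ is dualized in \cite{BV,Stromberg,VHZ}, and local Lipschitz continuity of $\nabla f^*$ on $\RR^n$ in \cite{GR}. The convexity properties found there are anchored at points of $\dom\partial f$. A globally Lipschitz gradient on $\HH$ does give strong convexity of $f$ \cite[Theorem~18.15]{BC}. In the other direction, affine functions with real-analytic conjugates are familiar in thermodynamic formalism: entropy is affine on the invariant measures of a full shift, while pressure is analytic on H\"older potentials \cite{Ruelle}. There the domain is bounded and the conjugate is not entire. Conditions \eqref{e:A} and \eqref{e:B} come from classical function theory \cite{Koosis}, and \eqref{e:A} has recently been used in convex approximation on the line \cite[Appendix~A]{CD}. We know of no earlier result relating them to strict convexity of a conjugate.

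Polynomial conjugates are treated in Section~\ref{s:poly}. Sufficiency in Theorem~\ref{t:main}\ref{i:finite} is proved in Section~\ref{s:suff}, and necessity in Section~\ref{s:plane}. Section~\ref{s:infinite} contains the infinite-dimensional construction. In Section~\ref{s:open} we return to tilt stability and pose a problem. We first fix terminology, which is mostly that of \cite{BC,BLW}.

\subsection{Convex functions and entire functions}

Line segments always have distinct endpoints. A function $f\in\CVF$ is strictly convex exactly when it is affine on no segment in $\dom f$. It is \emph{almost differentiable} if $\partial f$ is at most single-valued.

\begin{fact}[{\cite[Theorems~5.3, 7.3 and Lemma~4.3]{BLW}}]\label{f:blw}
Let $f\in\CVF$.
\begin{enumerate}
\item\label{i:dual} $f$ is almost strictly convex $\Leftrightarrow$ $\partial f$ is strictly monotone $\Leftrightarrow$ $f^*$ is almost differentiable.
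\item\label{i:segment} If $f$ is affine on $[x_0,x_1]$ and $x\in\left]x_0,x_1\right[$, then $\partial f(x)=\partial f(x_0)\cap\partial f(x_1)$.
\end{enumerate}
\end{fact}

\begin{definition}
A \emph{polynomial} on $\HH$ is a finite sum of functions $v\mapsto B_k(v,\dots,v)$, where $B_k$ is a bounded $k$-linear form and $k\geq0$. A function $F\colon\HH\to\RR$ is \emph{entire} if it has a holomorphic extension, again denoted by $F$, to the complex Hilbert space $\HH_\CC=\HH+i\HH$. For a growth function $M$, the space $\EM(\HH)$ consists of the entire functions with
\[
\|F\|_M:=\sup_{z\in\HH_\CC}\frac{|F(z)|}{M(\|z\|)}<+\infty.
\]
\end{definition}

Since $M$ outgrows every power of $r$, all polynomials belong to $\EM(\HH)$. Locally uniform limits of holomorphic functions are holomorphic \cite{Mujica}, so $\EM(\HH)$ is a Banach space. Cauchy's estimate gives
\begin{equation}\label{e:cauchy}
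(\forall v\in\HH)\quad \max\{|F(v)|,\|\nabla F(v)\|\}\leq\|F\|_M\,M(\|v\|+1).
\end{equation}

\begin{example}
For $0<\rho<1$, the series $M(r)=\sum_k r^k/(k!)^{1/\rho}$ has $\log M(r)$ comparable to $r^\rho$ at infinity. It satisfies \eqref{e:A}, and it violates \eqref{e:B} when $\rho\geq1/2$. A sufficiently lacunary series $1+\sum_j r^{k_j}/k_j!$ satisfies \eqref{e:B} but not \eqref{e:A}. Finally, $M(r)=\sum_k r^k/(k!\log^k(k+2))$ has $\log M(r)$ comparable to $r/\log r$, so it is of exponential type zero and satisfies neither condition.
\end{example}

\subsection{Notations}

We write $\iota_S$ for the indicator function of a set $S$, $\reli S$ for its relative interior, and $\succeq$ for the usual order on self-adjoint operators. The letter $C$ denotes a positive constant that may change from line to line, and $g\asymp h$ means $C^{-1}h\leq g\leq Ch$. An entire function $\varphi$ on $\CC$ has \emph{exponential type zero} if $\log^+\max_{|z|=r}|\varphi(z)|=o(r)$.

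\section{Polynomial conjugates on $\HH$}\label{s:poly}

We need a standard estimate; compare \cite{BNW}.

\begin{lemma}\label{l:doubling}
For every $d$ there is $\kappa\geq1$ such that each convex polynomial $\pi\colon\RR\to\RR$ of degree at most $d$ with $\pi(0)=\pi'(0)=0$ satisfies $\pi(\theta)\leq\kappa\theta^2\pi(1)$ for $|\theta|\leq1$.
\end{lemma}

\begin{proof}
We have $0\leq\pi\leq\pi(1)$ on $[0,1]$. By equivalence of norms in finite dimension, the absolute values of the coefficients of $\pi$ sum to at most $\kappa\pi(1)$. The constant and linear coefficients vanish.
\end{proof}

\begin{theorem}\label{t:poly}
Let $f\in\CVF$, and suppose that $F:=f^*$ is a polynomial. Then $f$ is strictly convex.
\end{theorem}

\begin{proof}
Suppose that $f$ is affine on $[x_0,x_1]$, and put $x_t:=(1-t)x_0+tx_1$ for $t\in\RR$. Let $\varepsilon>0$. Since $f=F^*$, there is $v\in\HH$ such that the nonnegative convex function
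\[
g:=f+F(v)-\scal{\cdot}{v}
\]
satisfies $g(x_{1/2})\leq\varepsilon$. As $g$ is affine on $[x_0,x_1]$, we get $g(x_0),g(x_1)\leq2\varepsilon$.

Set $x:=\nabla F(v)$ and $D(h):=F(v+h)-F(v)-\scal{x}{h}$, so that $g(x+w)=D^*(w)$. Let $|\mu|\geq1$ and $\theta:=1/(\kappa\mu)$, where $\kappa$ is given by Lemma~\ref{l:doubling} for the degree of $F$. Then $D(\theta h)\leq\kappa\theta^2D(h)$, and hence
\[
(\forall h,w\in\HH)\quad\scal{\mu w}{h}-D(h)\leq\kappa\mu^2\big(\scal{w}{\theta h}-D(\theta h)\big).
\]
Taking suprema over $h$ yields $g(x+\mu w)\leq\kappa\mu^2g(x+w)$.

Let $t\geq2$. The point $x_t$ is the midpoint of $x+2(1-t)(x_0-x)$ and $x+2t(x_1-x)$, so $g(x_t)\leq8\kappa t^2\varepsilon$. Because $f$ and $g$ differ by an affine function,
\[
f(x_t)-(1-t)f(x_0)-tf(x_1)=g(x_t)+(t-1)g(x_0)-tg(x_1)\leq(8\kappa t^2+2t)\varepsilon.
\]
Letting $\varepsilon\downarrow0$, we obtain
\[
(\forall u\in\HH)(\forall t\geq2)\quad\scal{x_t}{u}-F(u)\leq f(x_t)\leq f(x_0)+t\big(f(x_1)-f(x_0)\big).
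\]
Thus $\scal{x_1-x_0}{u}\leq f(x_1)-f(x_0)$ for every $u$, which is impossible since $x_0\neq x_1$.
\end{proof}

\section{Entire conjugates and strictly convex functions on $\RR^n$}\label{s:suff}

This section rests on two forms of the Phragm\'en--Lindel\"of principle.

\begin{fact}\label{f:PL}
Let $\varphi\colon\CC\to\CC$ be entire.
\begin{enumerate}
\item\label{i:ray} If $\varphi$ is bounded on $\left[0,+\infty\right[$ and $\liminf_{r\to\infty}r^{-1/2}\log^+\max_{|z|=r}|\varphi(z)|=0$, then $\varphi$ is constant.
\item\label{i:poisson} If $\varphi$ has exponential type zero and $\int_\RR(1+t^2)^{-1}\log^+|\varphi(t)|\,dt<+\infty$, then
\[
(\forall z\in\CC\setminus\RR)\quad\log|\varphi(z)|\leq\frac1\pi\int_\RR\frac{|\operatorname{Im}z|}{|z-t|^2}\log^+|\varphi(t)|\,dt.
\]
\end{enumerate}
\end{fact}

\begin{proof}
For \ref{i:poisson}, see \cite[Section~III.E]{Koosis}. For \ref{i:ray}, apply the two-constants theorem to $\varphi(z^2)$ on the upper and lower half-discs of radius $\sqrt r$. At a fixed point the circular arc has harmonic measure $O(r^{-1/2})$. Hence $\varphi(z^2)$ is bounded on $\CC$, and Liouville's theorem applies.
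\end{proof}

\begin{lemma}\label{l:compact}
Let $N\colon\left[0,+\infty\right[\to\left[1,+\infty\right[$ be nondecreasing with $\int_1^\infty r^{-2}\log N(r)\,dr<+\infty$. Let $\varphi_k$ be entire functions of exponential type zero such that $|\varphi_k(t)|\leq N(|t|)$ for $t\in\RR$. If $(\varphi_k)$ converges pointwise on $\RR$, then its limit extends to an entire function of exponential type zero.
\end{lemma}

\begin{proof}
If $|z|\leq r$ and $|t|\geq2r$, then $|z-t|\geq|t|/2$. So Fact~\ref{f:PL}\ref{i:poisson} and the monotonicity of $N$ give
\[
\max_{|z|\leq r}\log|\varphi_k(z)|\leq\log N(2r)+\frac{8r}{\pi}\int_{2r}^\infty\frac{\log N(t)}{t^2}\,dt\leq5r\int_{2r}^\infty\frac{\log N(t)}{t^2}\,dt.
\]
The right side is independent of $k$ and is $o(r)$. Now use Montel's theorem.
\end{proof}

\begin{theorem}\label{t:suff}
Let $M$ be a growth function satisfying \eqref{e:A} or \eqref{e:B}. Let $f\in\Gamma_0(\RR^n)$, and suppose that $F:=f^*\in\EM(\RR^n)$. Then $f$ is strictly convex.
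\end{theorem}

\begin{proof}
\emph{Case 1: \eqref{e:B} holds.}
Let $u$ be a unit vector with $\alpha:=\sup_{x\in\dom f}\scal{x}{u}<+\infty$. Then
\[
(\forall t>0)\quad\scal{\nabla F(0)}{u}\leq\frac{F(tu)-F(0)}{t}\leq\alpha.
\]
The quotient is an entire function of $t$, so by Fact~\ref{f:PL}\ref{i:ray} it is a constant $\gamma$. For $x\in\dom f$ we then have $t\scal{x}{u}-f(x)\leq F(0)+\gamma t$ for all $t\in\RR$, whence $\scal{x}{u}=\gamma$. Thus every hyperplane supporting $\dom f$ contains $\dom f$, and so $\dom f=\reli\dom f\subseteq\dom\partial f$. Since $f$ is almost strictly convex by Fact~\ref{f:blw}\ref{i:dual}, it is strictly convex.

\emph{Case 2: \eqref{e:A} holds.}
Suppose that $f$ is affine on a segment. Translating $f$ changes $F$ by a linear function, so we may assume that the segment is $[-y,y]$ with $y\neq0$. For a linear subspace $L$ containing $y$, put $F_L:=(f+\iota_L)^*$. Then
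\begin{equation}\label{e:sandwich}
-f(0)\leq F_L\leq F.
\end{equation}
Call $L$ \emph{admissible} if, for all $v,h\in\RR^n$, the function $t\mapsto F_L(v+th)$ is entire of exponential type zero. Condition \eqref{e:A} implies $\log M(r)=o(r)$, so $\RR^n$ is admissible. Let $L$ be admissible and of least dimension.

We claim that $0$ is interior to $L\cap\dom f$ relative to $L$. Otherwise there is $u\in L\setminus\{0\}$ with $\scal{\cdot}{u}\leq0$ on $L\cap\dom f$. Applying this to $\pm y$ gives $y\in L':=L\cap\{u\}^\perp$. As $k\to\infty$, the functions $F_L(\cdot+ku)$ decrease to a convex function $G$, which is real-valued by \eqref{e:sandwich}. Moreover,
\[
G^*=\sup_{k\geq0}\big(f+\iota_L-k\scal{\cdot}{u}\big)=f+\iota_{L'},
\]
so $G=F_{L'}$. Since $-f(0)\leq F_L(\cdot+ku)\leq F$ for $k\geq0$, Lemma~\ref{l:compact} applies to $\varphi_k(t):=F_L(v+ku+th)$ with
\[
N(r):=1+|f(0)|+\|F\|_M\,M(\|v\|+r\|h\|).
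\]
Hence $L'$ is admissible, against the choice of $L$. This proves the claim.

By the claim, there is $v\in\partial(f+\iota_L)(0)$. Fact~\ref{f:blw}\ref{i:segment} gives $\pm y\in\partial F_L(v)$, so $F_L(v+ty)\geq F_L(v)+|t|\,\|y\|^2$ for $t\in\RR$. This contradicts the differentiability of $t\mapsto F_L(v+ty)$ at $0$.
\end{proof}

\section{Strict versus almost strict convexity on $\RR^2$}\label{s:plane}

We now show that Theorem~\ref{t:suff} cannot be improved. In this section, $M(r)=\sum_kc_kr^k$ is a growth function for which both \eqref{e:A} and \eqref{e:B} fail.

\begin{theorem}\label{t:plane}
For every such $M$ there is $F\in\EM(\RR^2)$, with everywhere positive definite Hessian, such that $F^*$ is finite and constant on $[-1,1]\times\{0\}$.
\end{theorem}

The function $F(v,s)$ will develop a kink in $v$ as $s\to+\infty$. The failure of \eqref{e:A} lets us approach the kink through polynomials in $v$. The failure of \eqref{e:B} lets us pass from each polynomial to the next by an entire function of $s$. The first step uses the solution of Bernstein's approximation problem for regular weights, due to Izumi and Kawata and to Carleson.

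\begin{fact}[{see \cite[Theorem~1.4]{Lubinsky}}]\label{f:bernstein}
Let $V$ be an even growth function (so that $x\mapsto\log V(e^x)$ is convex) with $\int_1^\infty r^{-2}\log V(r)\,dr=+\infty$. For every bounded continuous $g\colon\RR\to\RR$ and every $\varepsilon>0$, there is a polynomial $p$ with $|p-g|\leq\varepsilon V$ on $\RR$.
\end{fact}

For a positive function $W$ on $\RR$, write $|g|_W:=\sup_\RR|g|/W$.

\begin{lemma}\label{l:steps}
There are an even growth function $W$ with $(1+r^2)W(r)\leq CM(r)^{1/2}$ for $r\geq0$, and polynomials $(q_j)_{j\geq0}$ converging pointwise on $\RR$ to $|\cdot|$, such that, with $d_j:=q_j-q_{j-1}$,
\begin{equation}\label{e:steps}
q_j''\geq-W,\qquad|d_j''|_W\leq1,\qquad\sum_{j\geq1}|d_j|_W<+\infty,\qquad\sum_{j\geq1}|d_j'|_W^2<+\infty.
\end{equation}
\end{lemma}

\begin{proof}
Set
\[
V(r):=1+\sum_{k\geq8}2^{-k}c_k^{1/2}r^{2\lfloor k/4\rfloor-4},\qquad W(r):=(1+r^2)V(r).
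\]
The $k$th exponent is even, nonnegative, and between $k/2-6$ and $k/2-4$. For $r\geq1$ this gives
\[
r^4V(r)\leq r^4+M(r)^{1/2},\qquad r^6V(r)\geq\sum_{k\geq8}\big(c_k(r/4)^k\big)^{1/2}\geq\Big(\sum_{k\geq8}c_k(r/4)^k\Big)^{1/2}.
\]
The first inequality yields the bound on $W$. The last sum is at least $M(r/4)/2$ for large $r$. Since \eqref{e:A} fails, Fact~\ref{f:bernstein} applies to $V$.

For $m\geq0$, let $g_m(v):=(v^2+4^{-m})^{1/2}$. Choose a polynomial $p_m$ such that $|p_m''-g_m''|\leq2^{-m}V$, $p_m(0)=g_m(0)$, and $p_m'(0)=0$. Then $p_m''\geq-W$. Integrating twice and using that $V(v)\geq1$ increases with $|v|$, we obtain
\[
\big|p_m(v)-|v|\big|\leq2^{-m}v^2V(v)+2^{-m}\leq2^{-m}W(v).
\]
Put $\Delta_m:=p_{m+1}-p_m$, so that $|\Delta_m|_W\leq2^{1-m}$. Choose an integer $n_m\geq\max\{1,|\Delta_m''|_W,2^m|\Delta_m'|_W^2\}$. Let $(q_j)$ start at $p_0$ and move from each $p_m$ to $p_{m+1}$ in $n_m$ equal steps $\Delta_m/n_m$. Every $q_j$ is a convex combination of some $p_m$ and $p_{m+1}$, and every step has $|d_j''|_W\leq1$. The $m$th group of steps contributes at most $2^{1-m}$ and $2^{-m}$, respectively, to the two sums in \eqref{e:steps}.
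\end{proof}

\begin{lemma}\label{l:beta}
There is an entire function $\beta\colon\RR\to\left]0,+\infty\right[$ with $\beta'<0<\beta''$, $\beta(0)=1$, and $\lim_{s\to+\infty}\beta(s)=0$, for which the following hold:
\begin{enumerate}
\item\label{i:bgrowth} $(\forall z\in\CC)\ |\beta(z)-1|\leq C|z|e^{4\sqrt{|z|}}$.
\item\label{i:bsum} Let $(R_j)_{j\geq1}$ and $(\delta_j)_{j\geq1}$ be positive sequences with
\begin{equation}\label{e:scales}
R_{j+1}\geq2R_j,\qquad\frac{\delta_{j+1}}{R_{j+1}}\leq\frac{\delta_j}{2R_j},
\end{equation}
and put $\beta_j(s):=\beta(s/R_j)$. Then, on $\RR$,
\[
\Big(\sum_j\delta_j|\beta_j'|\Big)^2\leq C(1+\beta_1)\sum_j\delta_j^2\beta_j''.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi(z):=\sum_{k\geq0}(-z)^k/(2k+3)!$. For $s>0$ we have $\psi(s)=(\sqrt s-\sin\sqrt s)/s^{3/2}$. Hence $\psi$ is positive on $\RR$ and decreasing on $\left]-\infty,0\right]$, and $\psi(s)\asymp(1+s)^{-1}$ for $s\geq0$. Define
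\[
\beta(s):=c\int_s^\infty(t-s)\psi(t)^3\,dt,
\]
with $c>0$ chosen so that $\beta(0)=1$. Then $\beta''=c\psi^3$, and $\beta$ is entire with the stated signs and limit.

\ref{i:bgrowth}: Since $|\psi(z)|\leq e^{\sqrt{|z|}}$, we have $|\beta'(z)|\leq C(1+|z|)e^{3\sqrt{|z|}}\leq Ce^{4\sqrt{|z|}}$. Integrate once more.

\ref{i:bsum}: First let $s\geq0$. Then
\[
|\beta_j'(s)|\asymp R_j^{-1}(1+s/R_j)^{-2},\qquad\beta_j''(s)\asymp R_j^{-2}(1+s/R_j)^{-3}.
\]
Let $m$ be the first index with $R_m\geq s$. By \eqref{e:scales},
\[
\sum_{j>m}\delta_j|\beta_j'(s)|\leq C\frac{\delta_m}{R_m}\leq C\delta_m|\beta_m'(s)|,\qquad
\sum_{j\leq m}\frac{\beta_j'(s)^2}{\beta_j''(s)}\leq C\Big(1+\sum_{j<m}\frac{R_j}{s}\Big)\leq C.
\]
The first estimate reduces the sum to the indices $j\leq m$. For these, use the second estimate and the Cauchy--Schwarz inequality.

Now let $s\leq0$. Since $|\beta'|$ is decreasing, \eqref{e:scales} gives $\sum_j\delta_j|\beta_j'(s)|\leq2\delta_1|\beta_1'(s)|$. On $\left]-\infty,0\right]$ the function $\beta''$ is decreasing and $\beta\beta''\geq\beta''(0)$, so
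\[
\beta'(s)^2=\beta'(0)^2+2\int_s^0|\beta'|\beta''\leq\beta'(0)^2+2\beta''(s)\beta(s)\leq C\beta(s)\beta''(s).
\]
Rescaling gives $\beta_1'(s)^2\leq C\beta_1(s)\beta_1''(s)$, which finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:plane}]
Take $W,q_j,d_j$ from Lemma~\ref{l:steps}, and set
\[
\delta_j:=|d_j'|_W+2^{-j},\qquad\varepsilon_j:=|d_j|_W+\delta_j^2,\qquad A(v):=W(v)+\int_0^v(v-t)W(t)\,dt.
\]
Then $\sum_j\varepsilon_j<+\infty$. The function $A$ is an even growth function with $A\geq W\geq1$ and $A''\geq W$ on $\RR$, and $|A(z)|\leq CM(|z|)^{1/2}$ on $\CC$.

Since \eqref{e:B} fails, every sufficiently large $R_1\geq1$ satisfies $re^{4\sqrt{r/R_1}}\leq CM(r)^{1/2}$ for $r\geq0$. Choose such an $R_1$, and then $R_2,R_3,\dots$, so large that \eqref{e:scales} holds and
\[
(\forall j\geq1)(\forall z\in\CC)\quad|d_j(z)|\leq2^{-j}R_jM(|z|)^{1/2}.
\]
Lemma~\ref{l:beta}\ref{i:bgrowth} gives $|\beta_j(z)-1|\leq CR_j^{-1}M(|z|)^{1/2}$, with $C$ independent of $j$. For $K>0$, define
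\begin{gather*}
b(s):=\sum_{j\geq1}\varepsilon_j\beta_j(s),\qquad G(v,s):=q_0(v)+\sum_{j\geq1}\big(1-\beta_j(s)\big)d_j(v),\\
F(v,s):=G(v,s)+K\big(A(v)+b(s)\big)^2.
\end{gather*}
By the preceding bounds, both series converge locally uniformly in the complex variables, and $F\in\EM(\RR^2)$. In particular, they may be differentiated termwise.

\emph{Step 1: the Hessian.} Put $X:=(1+\beta_1(s))W(v)>0$ and $Y:=b''(s)W(v)>0$. We claim that
\begin{equation}\label{e:hess}
G_{vv}\geq-2X,\qquad|G_{ss}|\leq Y,\qquad G_{vs}^2\leq CXY.
\end{equation}
The second inequality follows from $|d_j|\leq\varepsilon_jW$. The third follows from $|d_j'|\leq\delta_jW$, $\delta_j^2\leq\varepsilon_j$, and Lemma~\ref{l:beta}\ref{i:bsum}. For the first, suppose that $s\geq0$. Then $0<\beta_1\leq\beta_2\leq\dots\leq1$, so each partial sum
\[
q_0+\sum_{j=1}^J(1-\beta_j)d_j=\beta_1q_0+\sum_{j=1}^{J-1}(\beta_{j+1}-\beta_j)q_j+(1-\beta_J)q_J
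\]
is a convex combination of the $q_j$. Hence $G_{vv}\geq-W$. If $s\leq0$, convexity of $\beta$ gives $0\leq\beta_j-1\leq(R_1/R_j)(\beta_1-1)\leq2^{1-j}\beta_1$. Together with \eqref{e:steps}, this yields $G_{vv}\geq-W-2\beta_1W$. So \eqref{e:hess} holds.

On the other hand, with $\eta:=\min\{1,\varepsilon_1\}$,
\[
\nabla^2\big((A+b)^2\big)\succeq2(A+b)\operatorname{diag}(A'',b'')\succeq2\eta\operatorname{diag}(X,Y).
\]
Therefore
\[
\nabla^2F\succeq\begin{pmatrix}(2K\eta-2)X&G_{vs}\\G_{vs}&(2K\eta-1)Y\end{pmatrix}.
\]
By \eqref{e:hess}, we can fix $K$ so large that this matrix is positive definite at every point.

\emph{Step 2: the flat segment.} By dominated convergence, $F(v,s)\to|v|+KA(v)^2$ as $s\to+\infty$. A convex function on $\RR$ with a finite limit at $+\infty$ is nonincreasing, so this limit equals $\inf_sF(v,s)$. Since $A\geq A(0)>0$, we conclude that
\[
(\forall x\in[-1,1])\quad F^*(x,0)=\sup_{v\in\RR}\big(xv-|v|-KA(v)^2\big)=-KA(0)^2.\qedhere
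\]
\end{proof}

\section{Almost strictly convex functions that are linear on their domains}\label{s:infinite}

If the graph of a convex function $F$ is a cone with vertex $(a,0)$, then $F^*=\scal{\cdot}{a}$ on $\dom F^*$. Unless $F$ is affine, it is not differentiable at $a$. The next result allows the vertex to escape to infinity.

\begin{lemma}\label{l:vertex}
Let $F\colon\HH\to\RR$ be continuous and convex, let $D\subseteq\HH$ be dense, and let $(a_n)$ be a sequence in $\HH$ such that
\begin{equation}\label{e:vertex}
(\forall v\in D)(\forall\lambda>0)\quad F\big(\lambda v+(1-\lambda)a_n\big)\to\lambda F(v).
\end{equation}
Then $F^*(x)=\lim_n\scal{x}{a_n}$ for every $x\in\dom F^*$.
\end{lemma}

\begin{proof}
Let $x\in\dom F^*$ and $v\in D$. The Fenchel--Young inequality and \eqref{e:vertex} give
\[
\limsup_n\,(1-\lambda)\scal{x}{a_n}\leq F^*(x)-\lambda\big(\scal{x}{v}-F(v)\big).
\]
Divide by $1-\lambda$. Letting $\lambda\downarrow0$ yields $\limsup_n\scal{x}{a_n}\leq F^*(x)$. Letting $\lambda\to+\infty$ yields $\liminf_n\scal{x}{a_n}\geq\scal{x}{v}-F(v)$. The supremum of the last expression over $v\in D$ is $F^*(x)$.
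\end{proof}

One extra variable suffices to give a convex polynomial an approximate vertex, at an arbitrarily small cost in $\|\cdot\|_M$. Below, a function on a closed subspace is extended to the whole space by composing it with the orthogonal projection. This does not change $\|\cdot\|_M$.

\begin{lemma}\label{l:step}
Let $M$ be a growth function, let $p$ be a convex polynomial on a real Hilbert space $\KK$, and let $n\geq1$ and $\eta>0$. Then there are a strongly convex polynomial $\widetilde p$ on $\KK\oplus\RR$ and $\alpha>0$ such that $\|\widetilde p-p\|_M\leq\eta$ and
\[
\big|\widetilde p\big(\lambda v,(1-\lambda)\alpha\big)-\lambda p(v)\big|\leq\eta\quad\text{whenever }\|v\|\leq n\text{ and }\lambda\in I:=[1/n,n].
\]
\end{lemma}

\begin{proof}
Write $p=\sum_{k=0}^dh_k$, where $h_k$ is homogeneous of degree $k$. The perspective function
\[
\Pi(v,\lambda):=\lambda p(v/\lambda)=\sum_{k=0}^d\lambda^{1-k}h_k(v)
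\]
is convex on $\KK\times\left]0,+\infty\right[$. We approximate it by convex polynomials whose degree in $v$ stays bounded.

Put $\omega(v):=1+\|v\|^2$, and note that $|h_k|$, $\|\nabla h_k\|$, and $\|\nabla^2h_k\|$ are at most $C\omega^d$. Choose $n-1/n<\rho<\rho'<n$ and set $J:=[n-\rho',n+\rho']$. Then $I\subseteq\left]n-\rho,n+\rho\right[\subseteq J\subseteq\left]0,+\infty\right[$.

Let $0<\delta<1$. By the Weierstrass theorem in $C^2(J)$, there are polynomials $\theta_k$ with $|\theta_k(\lambda)-\lambda^{1-k}|\leq\delta$ on $J$ such that $Q(v,\lambda):=\sum_k\theta_k(\lambda)h_k(v)$ satisfies
\[
\|\nabla^2Q-\nabla^2\Pi\|\leq\delta^{d+2}\omega^d\quad\text{on }\KK\times J.
\]
There is also a polynomial $T$ with $\|\nabla^2Q(v,\lambda)\|\leq T(\lambda)\omega(v)^d$ everywhere. Let $\Psi(\lambda):=((\lambda-n)/\rho)^{2l}$, where the integer $l$ is so large that $\Psi\leq\delta$ on $I$ and $\delta^{d+1}\Psi\geq T$ on $\RR\setminus J$. Considering $\lambda\in J$ and $\lambda\notin J$ separately, we see that
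\[
\nabla^2Q\succeq-\delta^{d+1}\omega^d\max\{\delta,\Psi\}\Id\quad\text{on }\KK\times\RR.
\]
The polynomial $U(v,\lambda):=\delta(\omega(v)+\lambda^2)+\Psi(\lambda)$ satisfies $\nabla^2U\succeq2\delta\Id$, $U\geq\delta\omega$, and $U\geq\max\{\delta,\Psi\}$. Hence
\[
\nabla^2(U^{d+2})\succeq2\delta U^{d+1}\Id\succeq2\delta^{d+1}\omega^d\max\{\delta,\Psi\}\Id.
\]
Consequently $P:=Q+U^{d+2}$ satisfies $\nabla^2P\succeq\delta^{d+2}\Id$.

Because $\Psi\leq\delta$ on $I$, we have
\[
(\forall z\in\KK_\CC)(\forall\lambda\in I)\quad|P(z,\lambda)-\Pi(z,\lambda)|\leq C\delta(1+\|z\|^2)^{d+2},
\]
where $C$ depends on $p$ and $n$ but not on $\delta$. Since $\Pi(\cdot,1)=p$ and $\Pi(\lambda v,\lambda)=\lambda p(v)$, we can fix $\delta$ so small that
\[
\|P(\cdot,1)-p\|_M\leq\eta/2,\qquad|P(\lambda v,\lambda)-\lambda p(v)|\leq\eta\quad(\|v\|\leq n,\ \lambda\in I).
\]
Finally, put $\widetilde p(v,s):=P(v,1-s/\alpha)$. This polynomial is strongly convex, and $\widetilde p(\lambda v,(1-\lambda)\alpha)=P(\lambda v,\lambda)$. The difference $\widetilde p(v,s)-P(v,1)$ is a finite sum of fixed polynomials multiplied by positive powers of $1/\alpha$. Its norm $\|\cdot\|_M$ is therefore at most $\eta/2$ for large $\alpha$.
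\end{proof}

\begin{theorem}\label{t:infinite}
Let $\dim\HH=\infty$, and let $M$ be a growth function. Then there are $f\in\CVF$ and a sequence $(a_n)$ in $\HH$ such that the following hold:
\begin{enumerate}
\item\label{i:inE} $f^*\in\EM(\HH)$.
\item\label{i:lin} $(\forall x\in\dom f)\ f(x)=\lim_n\scal{x}{a_n}$.
\item\label{i:dense} $\dom\partial f$ is dense in $\HH$.
\item\label{i:almost} $f$ is almost strictly convex and almost differentiable.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(e_k)_{k\geq1}$ be an orthonormal sequence, and put $\HH_n:=\{e_k\mid k>n\}^\perp$ for $n\geq0$. Then $\HH_n=\HH_{n-1}\oplus\RR e_n$, and $D:=\bigcup_n\HH_n$ is dense.

Start with $F_0:=0$ and $\eta_1:=1$. Given a convex polynomial $F_{n-1}$ on $\HH_{n-1}$ and $\eta_n>0$, Lemma~\ref{l:step} provides a strongly convex polynomial $F_n$ on $\HH_n$ and $a_n\in\RR e_n$ such that $\|F_n-F_{n-1}\|_M\leq\eta_n$ and
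\begin{equation}\label{e:stage}
\big|F_n\big(\lambda v+(1-\lambda)a_n\big)-\lambda F_{n-1}(v)\big|\leq\eta_n\qquad(v\in\HH_{n-1},\ \|v\|\leq n,\ 1/n\leq\lambda\leq n).
\end{equation}
By strong convexity, $\nabla F_n$ is a bijection of $\HH_n$ with a Lipschitz inverse. So we can choose $r_n$ such that the closed ball $B_n$ of $\HH$ with center $0$ and radius $r_n$ contains all the points $\lambda v+(1-\lambda)a_n$ in \eqref{e:stage}, and
\begin{equation}\label{e:onto}
\{x\in\HH_n\mid\|x\|\leq n\}\subseteq\nabla F_n(B_n).
\end{equation}
Set $\eta_{n+1}:=\eta_n/(2M(r_n+1))$ and continue.

Since $\eta_{n+1}\leq\eta_n/2$, the sequence $(F_n)$ converges in $\EM(\HH)$ to a convex function $F$, and $\|F-F_n\|_M\leq2\eta_{n+1}$. By \eqref{e:cauchy},
\begin{equation}\label{e:close}
|F-F_n|\leq\eta_n\quad\text{and}\quad\|\nabla F-\nabla F_n\|\leq\eta_n\quad\text{on }B_n.
\end{equation}
Let $f:=F^*$.

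\ref{i:inE}: As $F$ is continuous and convex, $f\in\CVF$ and $f^*=F$.

\ref{i:lin}: Combining \eqref{e:stage} and \eqref{e:close} gives \eqref{e:vertex}. Apply Lemma~\ref{l:vertex}.

\ref{i:dense}: By \eqref{e:onto} and \eqref{e:close}, the closure of $\ran\nabla F=\dom\partial f$ contains $D$.

\ref{i:almost}: Suppose that $F$ is affine on a segment with direction $h\neq0$. By analyticity it is affine on the whole line. The Fenchel--Young inequality along this line forces $\scal{\cdot}{h}$ to be constant on $\dom f$, contrary to \ref{i:dense}. Thus $F$ is strictly convex as well as differentiable. Apply Fact~\ref{f:blw}\ref{i:dual} to $f$ and to $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
\ref{i:poly}: This is Theorem~\ref{t:poly}.

\ref{i:finite}: Sufficiency is Theorem~\ref{t:suff}. For necessity, take $F$ from Theorem~\ref{t:plane} and conjugate the function $(v,s,w)\mapsto F(v,s)+\frac12\|w\|^2$ on $\RR^2\times\RR^{n-2}$, where $n=\dim\HH$.

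\ref{i:infinite}: Use Theorem~\ref{t:infinite}. The functional $\lim_n\scal{\cdot}{a_n}$ is linear on the span of $\dom f$, and it extends linearly to $\HH$. It cannot be continuous, since otherwise a tilt of $f$ would be minimized on all of $\dom f$.
\end{proof}

The same function shows how little almost differentiability means when the assumption $\inte\dom f\neq\varnothing$ of \cite[Lemma~7.9]{BLW} is dropped.

\begin{corollary}
Let $f$ be as in Theorem~\ref{t:infinite}. Then $\partial f$ is strictly monotone and at most single-valued. Nevertheless, $f$ is strictly convex on no segment, and its directional derivative satisfies
\[
(\forall x\in\dom\partial f)(\forall v\in\partial f(x))(\forall h\in\HH\setminus\{0\})\quad f'(x;h)>\scal{v}{h}.
\]
\end{corollary}

\begin{proof}
Only the inequality needs an argument. If $x+th\notin\dom f$ for all $t>0$, then $f'(x;h)=+\infty$. Otherwise $f$ is affine on $[x,x+th]$ for some $t>0$. Since $x=\nabla f^*(v)$ is the only minimizer of $f-\scal{\cdot}{v}$, we get $f'(x;h)=(f(x+th)-f(x))/t>\scal{v}{h}$.
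\end{proof}

\section{Perspectives and open problems}\label{s:open}

The open problem in \cite[Section~8]{BLW} asks for descriptions of the almost strictly convex functions whose conjugates are Fr\'echet differentiable or have locally or globally Lipschitz gradients. Theorem~\ref{t:infinite} limits the possible answers. In infinite dimension, neither of the first two properties entails strict convexity on any segment. If one gives up entire conjugates and dense domains, an elementary example shows that the global Lipschitz condition cannot be relaxed by letting the constant grow, however slowly.

\begin{example}\label{ex:ellipsoid}
Let $\dim\HH=\infty$, and let $L\colon\left[0,+\infty\right[\to\left]0,+\infty\right[$ be nondecreasing and unbounded. Choose $0=r_0<r_1<\cdots\to+\infty$ with $L(r_n)\geq2^nL(0)$, and an orthonormal sequence $(e_n)_{n\geq1}$. Put
\[
\alpha_n:=\frac{2^{2-n}}{L(0)},\qquad a:=\sum_n\alpha_ne_n,\qquad Te_n:=\min\Big\{1,\frac{\alpha_n}{2r_n}\Big\}e_n,
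\]
and let the linear operator $T$ be the identity on $\{e_n\mid n\geq1\}^\perp$. Then $T$ is self-adjoint and injective, and $\|T\|\leq1$. Define
\[
f(x):=\begin{cases}\scal{a}{u},&\text{if $x=Tu$ with $\|u\|\leq1$;}\\+\infty,&\text{otherwise.}\end{cases}
\]
The function $f$ is linear on its domain and has weakly compact sublevel sets. So $f\in\CVF$, and $f^*(v)=\|Tv-a\|$. If $r_{n-1}\leq\|v\|\leq r_n$, the $n$th coordinate gives $\|Tv-a\|\geq\alpha_n/2\geq1/L(\|v\|)$. Hence $f^*$ is real-analytic, $f$ is almost strictly convex, and
\[
(\forall v\in\HH)\quad\|\nabla^2f^*(v)\|\leq\frac1{\|Tv-a\|}\leq L(\|v\|).
\]
\end{example}

\begin{remark}
In Example~\ref{ex:ellipsoid}, the almost strictly convex functions $f$ and $x\mapsto f(-x)$ have the same symmetric domain. Their sum is its indicator function, which is not almost strictly convex. Thus the interior in the sum rule \cite[Theorem~5.12]{BLW} cannot be replaced by the intrinsic core or the quasi-relative interior.
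\end{remark}

One may ask what remains in infinite dimension when $\inte\dom f\neq\varnothing$. Condition \eqref{e:B} then forces strict convexity, by Case~1 in the proof of Theorem~\ref{t:suff}. If both \eqref{e:A} and \eqref{e:B} fail, then conjugating $F(v,s)+\frac12\|w\|^2$, with $F$ from Theorem~\ref{t:plane}, still gives a counterexample. We have not settled the remaining case.

\begin{openprob}
Let $\dim\HH=\infty$, and let $M$ satisfy \eqref{e:A} but not \eqref{e:B}. Is every $f\in\CVF$ with $\inte\dom f\neq\varnothing$ and $f^*\in\EM(\HH)$ strictly convex?
\end{openprob}

\end{document}
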